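# The Price of No Communication in Cooperative Multiplayer Bandits with Private Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of $M$ players who agree on a strategy in advance and then learn without communicating. In each round every player privately sees one of $S$ contexts and picks one of $K$ actions, and the reward depends on all contexts and all actions. We prove that for $T\ge (SK)^{CM}$ the minimax regret is $\sqrt{(SK)^MT}$, up to logarithms and a factor depending only on $M$. If contexts are shared after each round, regret $\tilde O(\sqrt{SK^MT})$ is attainable, so the absence of communication costs a factor $S^{(M-1)/2}$. Our algorithm needs neither observed actions nor common rewards, while our lower bound holds even if all actions and rewards are public. For observed binary actions, $n$ policies per player and polynomially many contexts, we determine the worst-case minimax regret at every horizon: it is $\tilde\Theta(\min\{T^{2/3},\sqrt{n^{M-1}T}\})$.

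## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly picks an action and receives a random reward. Its performance is measured by regret, the reward lost relative to the best action. In a contextual bandit the learner first sees a context and competes with a class of policies. The regret then grows only logarithmically with the number of policies [1].

Chang, Jafarnia-Jahromi and Jain [7] introduced a cooperative version in which the reward depends on the joint action of several players who cannot communicate. The players may be unable to see each other's actions, each other's rewards, or both. Chang and Lu [8] showed that private rewards do not change the order of the regret in $T$ when actions are observed, because a player can signal by departing from an agreed schedule. The question behind this line of work, stated explicitly in [24], is whether information asymmetry costs anything beyond the centralized rate.

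These models omit the asymmetry that motivates them. A traffic light, to take the example in [8], sees its own intersection and must act on what it sees. A team whose members act on different observations is the classical team decision problem [21], which is also a decentralized partially observable MDP of horizon one. We determine what it costs to learn in this problem without communication.

**Our Contributions.** We give an algorithm, `mVolunteer`, with regret $\tilde O(\sqrt{(SK)^MT})$ against the best decentralized policy. Each player uses only its own contexts and rewards and a shared random seed.

Our main result is a matching lower bound. A decentralized policy is described by $MS\log_2K$ bits, yet the team pays for all $(SK)^M$ entries of the reward table. The bound holds when all actions and rewards are public, so it covers every way of signaling through actions.

We also show that the $\sqrt T$ rate of [8] fails for rich policy classes. With two players, binary observed actions and $s$-bit contexts, the minimax regret can be $\tilde\Theta(T^{2/3})$ until $T$ is exponential in $s$, while sharing contexts gives $O(\sqrt{sT})$.

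**Related Work.** The framework of [7] has been extended to common contexts [9], metric spaces [10] and MDPs with a commonly observed state [24]. Kao, Wei and Subramanian [16] study hierarchical information. Kjellqvist and Gattami [17] learn team decisions with private observations in the linear-quadratic case. Training with shared observations and executing without them is common practice [20]. To our knowledge, the regret cost of forgoing such training had not been determined.

Implicit signaling is well developed for collision models [5, 13, 15]. Our algorithm follows [15] in first finding a usable channel and then letting one player lead. Its second stage is policy elimination [12] with a greedy design similar to that of [25].

Our lower bounds use the consistency checks of multi-prover proofs [4], the interactive data processing inequality of [14, 19], and the moment-matching priors of [6, 18]. Rates of order $T^{2/3}$ caused by costly information are familiar from partial monitoring [3].

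## 2 Preliminary

There are $M\ge2$ players. Player $i$ has $K\ge 2$ actions and a context set $\mathcal X_i$ of size $S$. In round $t$ a hidden state $\omega_t$ is drawn independently from an unknown distribution. It determines the contexts $x_t=(x_{t,1},\dots,x_{t,M})$, which may be correlated. Player $i$ sees only $x_{t,i}$, and all players act simultaneously. Given the state and the joint action $a_t$, rewards lie in $[-1,1]$ and have unknown mean $\mu(\omega_t,a_t)$.

We use the three feedback models of [7], named as in [24], and a fourth.

| Model | Others' actions | Rewards |
|---|---|---|
| A | hidden | one common draw |
| B (as in [8]) | observed | one private independent draw per player |
| C | hidden | one private independent draw per player |
| Public | observed | $M$ independent draws, all seen by everyone |

Contexts are private in all four. The players know $T$ and share a random seed. The Public model can simulate the other three, so lower bounds for it apply to all of them.

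A *policy* of player $i$ maps $\mathcal X_i$ to actions. A *profile* $\pi$ consists of one policy per player and has value $V(\pi)=\mathbb E\,\mu(\omega,\pi(x))$. Given a known class $\Pi=\Pi_1\times\dots\times\Pi_M$ with $|\Pi|\ge2$, put $V^*=\max_{\Pi}V$ and
$$R_T=TV^*-\mathbb E\sum_{t=1}^T\mu(\omega_t,a_t).$$
The players need not play within $\Pi$. The class of all profiles is called *tabular*.

Given the seed and the past, the players' rules for round $t$ form a profile $\pi_t$. Since $\omega_t$ is independent of $\pi_t$,
$$R_T=\sum_t\mathbb E\,[V^*-V(\pi_t)].\tag{1}$$
We call $V^*-V(\pi)$ the *gap* of $\pi$.

If contexts and rewards were shared after each round, the team could run EXP4 [1] and obtain regret $O(\sqrt{K^MT\log|\Pi|})$. For the tabular class this is $O(\sqrt{MSK^MT\log K})$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide logarithms and factors depending only on $M$.

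## 3 Main Results

Fix a player $j$. Identify each $g\in\Pi_{-j}=\prod_{i\ne j}\Pi_i$ with the function $(x_{-j},a_{-j})\mapsto\mathbf 1\{g(x_{-j})=a_{-j}\}$. Let $D_j$ be the dimension of the span of these functions, and put $D=\max_jD_j$ and $d=KD$.

By the Kiefer–Wolfowitz theorem [22, Theorem 21.1], there are a distribution $q_j$ on $\Pi_{-j}$ and linear coordinates $\phi(g)\in\mathbb R^{D_j}$ such that $\mathbb E_{q_j}\phi\phi^\top=I$ and $\|\phi(g)\|^2\le D_j$ for all $g$.

Let $\Pi_j^+$ consist of $\Pi_j$ and the policy that acts uniformly at random. For $u\in\Pi_j^+$ and $x\in\mathcal X_j$, put
$$\psi(a,g)=\sqrt K\,e_a\otimes\phi(g),\qquad \psi_x(u,g)=\mathbb E_{a\sim u(x)}\psi(a,g).$$
These vectors have squared norm at most $d$. When $j$ sees $x$ and plays $a$ against $g$, the mean reward is linear in the function representing $g$. It therefore equals $\langle\psi(a,g),z_x\rangle$ for some unknown vector $z_x$.

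In a *probing round with $u$*, player $j$ plays $u$ and the others play $g_t\sim q_j$, drawn from the seed. Every player can then use its own reward $r_t$ to form
$$r_t\langle\phi(g),\phi(g_t)\rangle,\tag{2}$$
which is unbiased for $V(u,g)$ for every $g\in\Pi_{-j}$.

Player $j$ can also evaluate changes to its own policy. Suppose it sees $x$, and $(a_{t,j},g_t)$ is drawn from a known law with $\Sigma_x=\mathbb E[\psi\psi^\top\mid x]$ invertible. Then
$$r_t\,\psi_x(\pi)^\top\Sigma_x^{-1}\psi(a_{t,j},g_t)\tag{3}$$
is unbiased for $V(\pi)$ for every $\pi\in\Pi_j^+\times\Pi_{-j}$. In a probing round with the uniform policy, $\Sigma_x=I$.

Set $L=\lceil\log_2|\Pi|\rceil$, $\ell=\lceil\log (2MT)\rceil$, $\epsilon_k=2^{-k}$ and $m_k=C_0dL\ell^24^k$, where $C_0$ is a large integer constant. All estimates below are averages over a block of rounds.

**Algorithm 1: `mVolunteer`**

*Stage 1.* For phases $k=1,2,\dots$, and within each phase for $j=1,\dots,M$:

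1. Play $m_k$ probing rounds with the uniform policy. Player $j$ forms estimates $\hat V$ by (3).
2. If $\hat V(u^+,g^\circ)-\hat V(u^-,g^\circ)\ge10\epsilon_k$ for some $u^\pm\in\Pi_j^+$ and $g^\circ\in\Pi_{-j}$, player $j$ fixes such a triple and *volunteers*. Otherwise it takes $u^+=u^-\in\Pi_j$.
3. Play $m_k$ probing rounds with $u^+$, then $m_k$ with $u^-$. Each $i\ne j$ forms estimates $\hat V_i^\pm(g)$ by (2). It concludes that $j$ volunteered if some $g^i$ satisfies $\hat V_i^+(g^i)-\hat V_i^-(g^i)\ge5\epsilon_k$.
4. A volunteer sends $g^\circ$ as $L$ bits. Each bit is a block of $m_k/L$ probing rounds with $u^+$ or $u^-$. Player $i$ decodes by comparing (2) at $g^i$ with the midpoint of $\hat V_i^\pm(g^i)$. Stage 1 then ends, and we set $k_0=k$.

From now on $j$ sends a bit by playing $u^+$ or $u^-$ against $g^\circ$ for $C_0\ell4^{k_0}$ rounds. Player $i$ compares its average reward with the midpoint of $\hat V_i^\pm(g^\circ)$.

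*Stage 2.* Put $\mathcal A_{k_0}=\Pi$. For phases $k>k_0$, with $N=d\,2^{k-k_0}$:

5. Player $j$ keeps in $\mathcal A_k$ the profiles of $\mathcal A_{k-1}$ whose latest estimate is within $2\epsilon_{k-1}$ of the largest estimate on $\mathcal A_{k-1}$.
6. Let $\hat{\mathbb E}$ denote the average over $j$'s first $m_{k-1}$ contexts. For $l=1,\dots,N$, player $j$ picks $\pi^l\in\mathcal A_k$ maximizing $\hat{\mathbb E}f_{l-1}(\pi,x)$, where
$$f_l(\pi,x)=\psi_x(\pi)^\top(\Lambda_x^l)^{-1}\psi_x(\pi),\qquad\Lambda_x^l=dI+\sum_{l'\le l}\psi_x(\pi^{l'})\psi_x(\pi^{l'})^\top .$$
It sends $\pi^1,\dots,\pi^N$ to the team.
7. For $m_k$ rounds the team plays each $\pi^l$ with probability $1/(d+N)$, and otherwise plays a probing round with the uniform policy. Player $j$ forms new estimates by (3), with $\Sigma_x=\Lambda_x^N/(d+N)$.

### 3.1 Example

Suppose all estimates in a phase are accurate to $\epsilon$. If player 1 sees a difference of $10\epsilon$ in step 2, it volunteers. The true difference is at least $8\epsilon$, so everyone else sees at least $6\epsilon$ in step 3.

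If the largest difference it sees is $9.9\epsilon$, it plays one policy twice, and nobody sees more than $2\epsilon$. The borderline decision belongs to a single player, and the others read it correctly in both cases.

### 3.2 Discussion

With observed actions, players can spell out their contexts. A near-optimal profile can therefore be identified almost as quickly as with communication. The obstacle is the regret that spelling incurs.

Our hard environments mix two kinds of rounds, and the kind is part of the hidden state. *Check rounds* reward the players for using mutually consistent policies. *Data rounds* carry a weak reward that decides which consistent profile is best. Many profiles pass the checks, but independent choices cannot reliably agree on one of them unless it is predictable. So a team with low regret transmits few bits.

We show that such a team learns essentially only what each player can see after averaging over the others' contexts. This gives the factor $S^{M-1}$. The last factor $S$ arises because deciding whether a choice of the first $M-1$ policies is good can be almost as hard as learning the last player's best response to it.

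### 3.3 Regret Bounds

**Theorem 1.** *In each of the four models and for every class $\Pi$, `mVolunteer` satisfies*
$$R_T\le CM^2\log(MT)\sqrt{KDT\log|\Pi|}.$$
*For the tabular class, $D\le(SK)^{M-1}$, and so $R_T\le CM^{5/2}\log(MT)\sqrt{(SK)^MT\log K}$.*

**Theorem 2.** *Let $\Pi$ be tabular and $T\ge(SK)^{CM}$. For every strategy in the Public model there is an environment with*
$$R_T\ge\frac{\sqrt{(cSK)^M\,T}}{\log^3(SK)}.$$
*Hence, at these horizons, the minimax regret is $\tilde\Theta(\sqrt{(SK)^MT})$ in all four models.*

For $n=2^s$, the *parity class* has contexts $\mathbb F_2^s$, actions $\pm1$, and the $n$ policies $\chi_\beta(x)=(-1)^{\langle\beta,x\rangle}$ for each player.

**Theorem 3.** *(a) In Model B, for every $\Pi$, some strategy has $R_T\le C\big(K^M\log|\Pi|\log(2S)\big)^{1/3}T^{2/3}$.*

*(b) For the parity class with $n\ge2$ and $T\ge100$, every strategy in the Public model has, in some environment,*
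$$R_T\ge cM^{-3}\min\Big\{(T^2/\log T)^{1/3},\ \sqrt{(n/2)^{M-1}T}\Big\}.$$

A class with $n$ policies per player has $D\le n^{M-1}$. For binary actions and $S$ polynomial in $n$, Theorems 1 and 3(a) thus give regret $\tilde O(\min\{T^{2/3},\sqrt{n^{M-1}T}\})$ in Model B. Theorem 3(b) shows that this is tight.

## 4 Proofs

We use two standard inequalities for the average of $m$ i.i.d. variables [23]. Each holds with probability at least $1-2e^{-\lambda}$.

- If the variables have second moment at most $v$ and absolute value at most $\rho$, the average is within $C(\sqrt{v\lambda/m}+\rho\lambda/m)$ of the mean (Bernstein).
- If the variables lie in $[0,1]$, the mean is at most twice the average plus $C\lambda/m$ (Chernoff).

We also use Lemma 1 of Cai and Low [6], together with Bernstein's estimate for polynomial approximation of $|\xi|$, which is quoted there.

**Lemma 4.** *For every even $q>0$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree and which satisfy $\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0\ge c/q$.*

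### 4.1 Proof of Theorem 1

**Accuracy.** Call the run *good* if every estimate in steps 1, 3, 4 and 7 of phase $k$ is accurate to $\epsilon_k$, and every average used to decode a bit in Stage 2 is accurate to $\epsilon_{k_0}$. In step 7 this is required only on $\mathcal A_k$.

Up to the first inaccurate estimate, the players agree on the schedule. Step 3 is decided correctly, as in Section 3.1. Every bit is decoded against the midpoint of two accurate estimates that are at least $5\epsilon_{k_0}$ apart. The new estimate is within $2\epsilon_{k_0}$ of the correct one of these, so the bit is read correctly.

It therefore suffices to bound the failure probability of each block when the schedule is followed. The variables in steps 1, 3 and 4 have second moment and absolute value at most $d$. Bernstein's inequality gives failure probability at most $(2MT)^{-4}$ per player and block. In steps 1 and 3 we take $\lambda=C(L+\ell)$ and a union bound over at most $2|\Pi|$ estimates. In step 4 each player needs only one estimate, so $\lambda=C\ell$ suffices. The bits of Stage 2 are handled in the same way, with $v=\rho=1$.

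For step 7, note that $f_l\in[0,1]$ and that $f_l$ is nonincreasing in $l$. The greedy choice, the inequality $y\le2\log(1+y)$ on $[0,1]$ and the matrix determinant lemma give
$$N\max_{\pi\in\mathcal A_k}\hat{\mathbb E}f_N(\pi,x)\le\sum_{l=1}^N\hat{\mathbb E}f_{l-1}(\pi^l,x)\le2\hat{\mathbb E}\log\det(\Lambda^N_x/d)\le2d\log(1+N/d)\le Cd\ell.$$
The last step uses $m_{k-1}\le T$.

Apply Chernoff's inequality with a union bound over all tuples $(\pi,\pi^1,\dots,\pi^N)$ and all values of $j,k_0,k$. The additive error is at most $C(NL+\ell)/m_{k-1}\le Cd/N$. So with probability at least $1-1/(2T)$, we have $\mathbb Ef_N(\pi,x)\le Cd\ell/N$ on $\mathcal A_k$ in every phase.

The variable (3) then has second moment at most $(d+N)\mathbb Ef_N\le Cd\ell$. Its absolute value is at most $d+N\le d2^{k+1}$. Bernstein's inequality gives accuracy $\epsilon_k$ as before. Altogether the run is good with probability at least $1-1/T$.

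**Regret of a good run.** Suppose nobody volunteers in phase $k-1$. Then $|V(u,g)-V(u',g)|\le12\epsilon_{k-1}$ for all $j$, all $u,u'\in\Pi_j^+$ and all $g\in\Pi_{-j}$. Start from an optimal profile and change one coordinate at a time, with $j$ last. This shows that every such $(u,g)$ has gap at most $24M\epsilon_k$. The same bound is trivial for $k=1$.

A phase $k\le k_0$ has at most $4Mm_k$ rounds, so it costs at most $96M^2\epsilon_km_k$.

For $k>k_0$, induction shows that $\mathcal A_k$ contains an optimal profile and only profiles of gap at most $8\epsilon_k$. Step 6 lasts $NL\cdot C_0\ell4^{k_0}\le2^{k_0-k}m_k$ rounds. A round of step 7 is a probing round with probability at most $2^{k_0-k}$. Both kinds of round have gap at most $24M\epsilon_{k_0}$. So the phase costs at most $(48M+8)\epsilon_km_k$.

If $T\ge m_0$, every phase that starts has $m_k\le4T$. Since $\epsilon_km_k=\sqrt{m_0m_k}$ grows geometrically, the total cost is at most $CM^2\sqrt{m_0T}$. Runs that are not good add at most $2$. If $T<m_0$, the bound is trivial. $\square$

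### 4.2 A decoupling lemma

A *protocol* involves $M$ parties and a public board, and has a fixed finite schedule of steps of two kinds.

- A designated party writes a symbol, which is a function of its private data and the board.
- A *source*, chosen as a function of the board, is sampled independently. It produces $(y,x_1,\dots,x_M)$. The part $y$ goes on the board, and $x_i$ is added to the private data of party $i$.

All alphabets are finite. A source is *$\alpha$-weak* if, given any $y$, the law of $x$ is proportional to a product measure times a weight with values in $[1-\alpha,1+\alpha]$.

In the *decoupled* protocol, each source draws $y$ as before and then draws the $x_i$ independently from their conditional laws given $y$. In the decoupled protocol the parties' private data are independent given the board, because each step multiplies their conditional law by a product function.

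**Lemma 5.** *Suppose all sources are $\alpha$-weak with $\alpha\le1/8$, and the string $U$ of written symbols takes at most $e^{\Gamma}$ values. Then the laws $P$ and $P^\otimes$ of the final board in the original and decoupled protocols satisfy*
$$\mathrm{KL}(P\|P^\otimes)\le44M^2\alpha^2\Gamma.$$

This extends the two-party inequality of [14, 19]. The conditioning below is the one used in direct-sum arguments [2], and the contraction estimate is of the kind in [11].

*Proof.* Draw in advance one sample for each pair of a step and a source, and condition on all their public parts. These have the same law in both protocols, and together with $U$ they determine the board. So it suffices to bound the conditional divergence of $U$.

Let $X_i$ collect all the private parts of party $i$. Now $U$ is the transcript of a deterministic protocol on $X=(X_1,\dots,X_M)$. Decoupling replaces the law of $X$ by the product of its marginals.

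*Reduction to two parties.* Write $\mathrm{TC}(X)=\sum_iH(X_i)-H(X)$. This is the divergence of the law of $X$ from the product of its marginals, which is the closest product measure. Under $P^\otimes$ the $X_i$ are independent given $U$, so the chain rule gives
$$\mathrm{KL}(P_U\|P^\otimes_U)\le \mathrm{TC}(X)-\mathrm{TC}(X\mid U).$$
If party $i(l)$ writes $U_l$, then
$$\mathrm{TC}(X)-\mathrm{TC}(X\mid U)=\sum_jI(U;X_j)-I(U;X)=\sum_l\sum_{j\ne i(l)}I(U_l;X_j\mid U_{<l}).\tag{4}$$
Identity (4) also holds when the parties have private coins.

Bound each term by $I(U_l;X_{-i(l)}\mid U_{<l})$, and apply (4) to the two parties holding $X_i$ and $X_{-i}$. This gives
$$\mathrm{KL}(P_U\|P_U^\otimes)\le M\sum_i\big[I(X_i;X_{-i})-I(X_i;X_{-i}\mid U)\big].$$
It remains to bound each bracket by $44\alpha^2H(U)$.

*Reduction to one sample.* Put $Y=X_i$ and $Z=X_{-i}$. They consist of independent pairs $(Y_k,Z_k)$, one for each sample. Let $E_k=(Y_{<k},Z_{>k})$. The chain rule gives $I(Y;Z\mid U)\ge\sum_kI(Y_k;Z_k\mid U,E_k)$, so the bracket is at most
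$$\sum_k\big[I(Y_k;Z_k\mid E_k)-I(Y_k;Z_k\mid U,E_k)\big].\tag{5}$$
Given $E_k$, the string $U$ comes from a protocol on $(Y_k,Z_k)$ with independent private coins $Y_{>k}$ and $Z_{<k}$. By (4), the $k$th term of (5) is the sum of $I(U_l;Z_k\mid U_{<l},E_k)$ over the first party's symbols, plus the symmetric sum for the second party.

*Contraction.* Fix a symbol $U_l$ of the first party and condition on $(U_{<l},E_k)$. Then $U_l-Y_k-Z_k$ is a Markov chain. The law of $(Y_k,Z_k)$ is still proportional to a product measure times a weight in $[1-\alpha,1+\alpha]$. Hence the channel $W$ from $Y_k$ to $Z_k$ satisfies
$$\frac{1-\alpha}{1+\alpha}\le\frac{W(z\mid y)}{\beta(z)}\le\frac{1+\alpha}{1-\alpha}$$
for some probability vector $\beta$. For any two input laws $\nu,\nu'$, this and Pinsker's inequality give
$$\mathrm{KL}(\nu W\|\nu'W)\le\chi^2(\nu W\|\nu'W)\le\Big(\frac{4\alpha}{1-\alpha^2}\Big)^2\frac{1+\alpha}{1-\alpha}\,\mathrm{TV}(\nu,\nu')^2\le11\alpha^2\,\mathrm{KL}(\nu\|\nu').$$
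Thus $I(U_l;Z_k)\le11\alpha^2I(U_l;Y_k)$. Since $I(U_l;Y_k)=I(U_l;Z_k)+I(U_l;Y_k\mid Z_k)$, it follows that
$$I(U_l;Z_k)\le22\alpha^2I(U_l;Y_k\mid Z_k).$$

Summing over $l$ shows that (5) is at most
$$22\alpha^2\sum_k\big[I(U;Y_k\mid Z_k,E_k)+I(U;Z_k\mid Y_k,E_k)\big].$$
By independence of the pairs, $I(U;Y_k\mid Z_k,E_k)\le I(U;Y_k\mid Y_{<k},Z)$. These bounds sum to $I(U;Y\mid Z)\le H(U)$. The other sum is symmetric. $\square$

We now describe the sources to which Lemma 5 is applied. In both lower bounds, rewards are $\pm1$, and each round is a check round or a data round with probability $1/2$. Thus $V=(V_{\rm check}+V_{\rm data})/2$. In a data round the contexts are independent and the mean reward is $h(x,a)$, with $|h|\le\eta$.

The board is a device of the analysis and is not seen by the players. It records the type of each round, all actions and rewards, and the contexts of check rounds. It also records all the players' randomness at the start. This randomness can be taken finite, since there are finitely many deterministic strategies.

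A data round played with profile $\pi$ is a source with $y=(a,r)$, where $a=\pi(x)$ and $r\in\{\pm1\}^M$. Let $Q_\pi$ be its law when $h=0$. Under $Q_\pi$, define
$$h_0=\mathbb E[h\mid a],\qquad h_j=\mathbb E[h\mid a,x_j],\qquad G_\pi[h]=\Big(\sum_ir_i\Big)\Big(\sum_jh_j-(M-1)h_0\Big).$$

**Lemma 6.** *Suppose $M^2\eta\le c$. This source is $2M\eta$-weak, and its decoupled version has density $1+G_\pi[h]+O(M^4\eta^2)$ with respect to $Q_\pi$. Moreover $G_\pi$ is linear in $h$, and under $Q_\pi$,*
$$\mathbb E\,G_\pi[h]=0,\qquad|G_\pi[h]|\le2M^2\eta,\qquad\mathbb E\,G_\pi[h]^2\le4M^2\sum_{j=1}^M\mathbb E\,h_j^2.$$

*Proof.* The source has density $w=\prod_i(1+r_ih)=1+h\sum_ir_i+O(M^2\eta^2)$, and $|w-1|\le2M\eta$. Under $Q_\pi$ the contexts are independent given $y$. So the source is $2M\eta$-weak, and its decoupled density is
$$\mathbb E[w\mid y]^{1-M}\prod_j\mathbb E[w\mid y,x_j].$$
Expanding gives the stated density. Under $Q_\pi$ the signs $r_i$ are uniform and independent of $x$, and $\|h_0\|_2\le\|h_j\|_2$ for every $j$. The remaining claims follow, the last by Cauchy–Schwarz. $\square$

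### 4.3 Proof of Theorem 2

If $S$ is bounded by a constant, we ignore contexts and use the classical bound $c\sqrt{K^MT/M}$. This is the lower bound of [1] for $K^M$ arms, with each divergence multiplied by $M$ to account for the $M$ draws.

So let $n=2^s$ be the largest power of two with $4n\le S$, and assume $n\ge256$. Put $\kappa=\lfloor K/2\rfloor$. Identify $2\kappa$ of the actions with pairs (sign, color) in $\{\pm1\}\times[\kappa]$, leaving at most one spare action.

An *arm* is a tuple $b=(c_1,\dots,c_M,\beta_1,\dots,\beta_{M-1})$ of colors $c_i$ and vectors $\beta_i\in\mathbb F_2^s$. There are $A=\kappa^Mn^{M-1}$ arms. Let $\mathcal B$ be the set of arms with every $\beta_i\ne0$. Then $|\mathcal B|\ge\max\{A/2^M,255\}$.

**Step 1: Parameters.** Let $q$ be the least even integer at least $\log n$. Take $\nu_0,\nu_1$ from Lemma 4, and let $\delta\ge c/\log n$ be the difference of their absolute first moments.

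If $Ae^{-n\delta^2/8}\le0.01$, put $n'=n$. Otherwise $n\le CM\log^3(SK)$. In that case put $n'=1$, and reset $q=0$, $\delta=1$, and $\nu_0,\nu_1$ to the point masses at $0$ and $1$.

In both cases set
$$J=\frac{100MnT}{n'^2|\mathcal B|},\qquad\epsilon=\frac1{400M\sqrt J},\qquad\eta=A\epsilon .$$
Since $(SK/24)^M\le An\le (SK)^M$, we have $\epsilon\le\sqrt{(SK)^M/T}$, and it suffices to prove regret at least $\epsilon\delta T/10$. We may assume that the strategy has regret at most $\epsilon T$ in every environment.

**Step 2: Check rounds.** Each player has an *own block* of contexts. For $i<M$ it consists of the data contexts $x\in\mathbb F_2^s$ and $n$ selector contexts $[\beta]$, one for each $\beta\in\mathbb F_2^s$. For player $M$ it consists of the data contexts $(u,y)\in\{\pm1\}\times[n']$.

Player $i+1$, with indices taken cyclically, also has a separate copy of the own block of player $i$. No other contexts occur. Write $w_i$ for the policy of $i$ on its own block, and $w_i'$ for the policy of $i+1$ on the copy.

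A profile is *legal* if $w_i=w_i'$ for all $i$, and there are an arm $b$ and a vector $v\in\{\pm1\}^{n'}$ such that:

- $w_i$ uses only actions of color $c_i$;
- for $i<M$, its sign is $\chi_{\beta_i}(x)$ at each data context $x$, and is $+1$ at $[\beta]$ exactly when $\beta=\beta_i$;
- the sign of $w_M$ at $(u,y)$ is $u\,v(y)$.

The conditions on $w_i$ form a system of integer affine equations $F(w_i)=0$ in the indicators $\mathbf 1\{w_i(x)=a\}$. The equations say that the spare action is unused and that colors agree. Writing $\sigma$ for the sign, the remaining equations for $i<M$ are
$$\sum_\beta(1+\sigma[\beta])=2,\qquad2\sigma(x)=\sum_\beta(1+\sigma[\beta])\chi_\beta(x),$$
and for $i=M$ they are $\sigma(1,y)+\sigma(-1,y)=0$. Define
$$\mathrm{Pen}(\pi)=\sum_i\Big[N_0\,\#\{x:w_i(x)\ne w_i'(x)\}+\sum_FF(w_i)F(w_i')\Big],$$
where $N_0=(SK)^C$ exceeds the absolute value of the inner sum by at least one. Then $\mathrm{Pen}=0$ on legal profiles and $\mathrm{Pen}\ge1$ on all others.

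Each monomial of $\mathrm{Pen}$ involves at most two indicators, which belong to different players. The absolute values of the coefficients sum to at most $M(SK)^C$. In check rounds, draw the contexts independently and uniformly. Each monomial is then the probability of an event about contexts and actions, multiplied by a fixed factor of at most $S^2$. So there is a mean reward function with values in $[-1,1]$ for which
$$V_{\rm check}=-\gamma\,\mathrm{Pen},\qquad\gamma=M^{-1}(SK)^{-C}.$$

**Step 3: Data rounds.** Each player gets an independent uniform data context from its own block. The environment is indexed by numbers $\theta(b,y)\in[-1,1]$. For actions $a_i=(\sigma_i,c_i)$ and $x_M=(u,y)$, put
$$h(x,a)=\epsilon\,u\prod_{i}\sigma_i\sum_{\beta_1,\dots,\beta_{M-1}}\theta\big((c_1,\dots,c_M,\beta_1,\dots,\beta_{M-1}),y\big)\prod_{i<M}\chi_{\beta_i}(x_i).$$
Put $h=0$ if a spare action is used. Then $|h|\le\eta$.

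By orthogonality, the legal profile $(b,v)$ has $V_{\rm data}=\frac\epsilon{n'}\sum_y\theta(b,y)v(y)$. So the best value on arm $b$ is $\epsilon|\theta_b|/2$, where $|\theta_b|=\frac1{n'}\sum_y|\theta(b,y)|$.

The assumption on $T$ gives $\eta\le\gamma/4$ and $M^2\eta\le c$. Hence every illegal profile has gap at least $\gamma/4$. Put $B=\lceil400\epsilon T/\gamma\rceil$. By (1) and Markov's inequality, for every $\theta$,
$$P_\theta(\text{at least $B$ illegal rounds})\le0.01.\tag{6}$$

**Step 4: Linearization.** Let $P^{\rm lin}_\theta$ be the law of the history under the following rules. A data round has density $1+G_{\pi_t}[h]$ with respect to $Q_{\pi_t}$ if $\pi_t$ is legal, and density $1$ otherwise. Check rounds are unchanged. We claim that every event $\mathcal E$ determined by $\pi_1,\dots,\pi_T$ satisfies
$$P_\theta(\mathcal E)\ge P_\theta^{\rm lin}(\mathcal E)-0.07.\tag{7}$$

Fix $\theta$ and consider the following protocol. Before round $t$, a prediction $\hat\pi_t$ is computed from the board. Player $i$ writes a blank if $\pi_{t,i}=\hat\pi_{t,i}$, and writes $\pi_{t,i}$ otherwise. The board now determines $\pi_t$, and the round is drawn as a source.

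Call the round a *surprise* if $\pi_t\ne\hat\pi_t$. The protocol stops after $B$ illegal rounds or after $B'=100(M+1)B$ surprises. All later steps are blank.

We define the prediction using the decoupled protocol. Let $\hat w_i$ be the most likely value of $w_i$ given the board, and let $\hat\pi_t$ use $\hat w_i$ on both copies of block $i$. In the decoupled protocol, $w_i$ and $w_i'$ are independent given the board. Hence, conditionally on the board, $P^\otimes(w_i=w_i')\le P^\otimes(w_i=\hat w_i)$, and so
$$P^\otimes(\text{surprise})\le P^\otimes(\text{illegal})+\sum_iP^\otimes(w_i\ne\hat w_i)\le(M+1)P^\otimes(\text{illegal}).$$
Summing up to the stop, the expected number of surprises is at most $(M+1)B$. Therefore
$$P^\otimes(\text{$B'$ surprises are reached})\le0.01.\tag{8}$$

The string of symbols has at most $B'$ nonblank rounds, so we may take $\Gamma=CB'(\log T+MS\log K)$. On the stopped boards, Lemma 5 gives
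$$\mathrm{KL}(P_\theta\|P^\otimes)\le CM^4\eta^2\Gamma.$$
Lemma 6, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P^\otimes\|P_\theta^{\rm lin})\le C(TM^8\eta^4+BM^4\eta^2).$$
Both bounds are at most $(SK)^{C'M}T^{-1/2}\log T$ for a universal $C'$. If the constant in the theorem is large enough, both total variation distances are at most $0.01$.

By (6) and (8), the protocol stops with probability at most $0.03+0.02$ under $P_\theta^{\rm lin}$. Transferring the event "$\mathcal E$ and no stop" to $P_\theta$ costs another $0.02$. This proves (7).

The prediction depends on $\theta$, but it plays no part in the definition of $P^{\rm lin}_\theta$. We can therefore compare the laws $P^{\rm lin}_\theta$ for different $\theta$ directly.

**Step 5: A neglected arm.** Fix $b\in\mathcal B$ and $y\in[n']$, and let $h'=\partial h/\partial\theta(b,y)$. Suppose a legal profile $(\tilde b,v)$ is played. If the colors of $\tilde b$ and $b$ differ, then $h'=0$. Otherwise, since $\beta_i\ne0$,
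$$\mathbb E[\chi_{\beta_i}(x_i)\mid a_i]=\sigma_i\mathbf 1\{\tilde\beta_i=\beta_i\}\qquad(i<M).$$
Writing $x_M=(u,y')$, the index $y'$ is independent of $a_M$, so
$$\mathbb E[u\mathbf 1\{y'=y\}\mid a_M]=\sigma_Mv(y)/n'.$$
It follows that $\sum_j\mathbb E(h'_j)^2=\epsilon^2\iota(b)$, where
$$\iota(b)=\frac{\mathbf 1\{\tilde b=b\}}{n'}+\frac1{n'^2}\sum_{j<M}\mathbf 1\{\tilde b\text{ and }b\text{ agree except possibly in }\beta_j\}.$$
Let $\iota_t(b)$ be this quantity in round $t$, and let it be zero in illegal rounds. It does not depend on $y$, and $\sum_{b\in\mathcal B}\iota_t(b)\le Mn/n'^2$.

Let $\mathbb P_0$ be the mixture of the laws $P^{\rm lin}_\theta$ with all entries of $\theta$ drawn independently from $\nu_0$. By Markov's inequality and averaging over $\mathcal B$, there is an arm $b^*\in\mathcal B$ for which the event
$$\mathcal E=\Big\{\sum_t\iota_t(b^*)\le J,\ \text{ and at most $T/2$ rounds are legal with arm }b^*\Big\}$$
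has $\mathbb P_0(\mathcal E)\ge1-0.01-2/|\mathcal B|\ge0.98$.

**Step 6: Moment matching.** Define $\mathbb P_1$ like $\mathbb P_0$, but with the entries $\theta(b^*,\cdot)$ drawn from $\nu_1$. We pass from $\mathbb P_0$ to $\mathbb P_1$ one entry at a time.

Fix all entries except $\xi=\theta(b^*,y)$. Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $\sum_{t'\le t}\iota_{t'}(b^*)\le J$. Since $\iota_t$ is determined before round $t$, this is a stopping time, and the history up to $\tau$ determines $\mathcal E$.

Each round's density is affine in $\xi$. So the likelihood ratio of the stopped history with respect to $\xi=0$ is
$$\prod_{t\le\tau}(1+\xi\zeta_t)=\sum_{p\ge0}\xi^pe_p(\tau).$$
Here $e_p(t)$ is the $p$th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_t$. In legal data rounds,
$$\zeta_t=\frac{G_{\pi_t}[h']}{1+G_{\pi_t}[h|_{\xi=0}]},$$
and $\zeta_t=0$ in all other rounds.

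Under $\xi=0$, Lemma 6 shows that the $\zeta_t$ are martingale differences with conditional variances at most $4M^2\epsilon^2\iota_t(b^*)$. The recursion $e_p(t)=e_p(t-1)+\zeta_te_{p-1}(t-1)$ makes each $e_p$ a martingale. Doob's inequality then gives, for $p\ge1$,
$$\mathbb E\,e_p(\tau)^2\le4M^2\epsilon^2J\;\mathbb E\max_{t\le\tau}e_{p-1}(t)^2\le16M^2\epsilon^2J\;\mathbb E\,e_{p-1}(\tau)^2=10^{-4}\,\mathbb E\,e_{p-1}(\tau)^2.$$
Hence $\mathbb E|e_p(\tau)|\le100^{-p}$.

When $\xi$ is integrated against $\nu_1-\nu_0$, the terms with $p\le q$ cancel. Changing the prior of one entry therefore changes the stopped law by at most $100^{-q}/99$ in total variation. Since $n'\le100^q$, we obtain $\mathbb P_1(\mathcal E)\ge0.96$.

**Step 7: Conclusion.** Under $\mathbb P_1$, with probability at least $0.99$,
$$|\theta_{b^*}|\ge|\theta_b|+\delta/2\qquad\text{for all }b\ne b^*.$$
This follows from Hoeffding's inequality and Step 1 when $n'=n$, and it is certain when $n'=1$.

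Some $\theta$ with this property has $P^{\rm lin}_\theta(\mathcal E)\ge0.95$. By (7), $P_\theta(\mathcal E)\ge0.88$. On $\mathcal E$, at least $T/2$ rounds are illegal or use another arm, and each of them has gap at least $\epsilon\delta/4$. All gaps are nonnegative, so (1) gives $R_T\ge\epsilon\delta T/10$. $\square$

### 4.4 Proof of Theorem 3

**(a)** We may assume $T\ge K^ML\log(2S)$, since otherwise the bound is trivial. The players act uniformly for $m$ rounds. They then spell out their $m$ contexts in binary through their actions.

Player 1 estimates each $V(\pi)$ by averaging $K^Mr_t\mathbf 1\{a_t=\pi(x_t)\}$. It announces the maximizer in $L$ rounds, and the team plays it from then on. For $m\ge K^ML$, Bernstein's inequality bounds the expected largest estimation error by $C\sqrt{K^ML/m}$. Thus
$$R_T\le Cm\log(2S)+CT\sqrt{K^ML/m}.$$
Take $m=\lceil(K^ML)^{1/3}(T/\log(2S))^{2/3}\rceil$.

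**(b)** Put
$$\epsilon=cM^{-3}\min\Big\{(T\log T)^{-1/3},\sqrt{(n/2)^{M-1}/T}\Big\}.$$
Suppose, for a contradiction, that the regret is below $\epsilon T/100$ in every environment.

*The environments.* In a check round, all players get the same uniform context and the reward is $\prod_ia_i$. In a data round, the contexts are independent and uniform, and
$$h(x,a)=\epsilon\prod_ia_i\chi_{\theta_i}(x_i).$$
The parameter $\theta$ is uniform subject to $\sum_i\theta_i=0$, so any $M-1$ of its coordinates are independent and uniform. We write $\operatorname{avg}$ for the average over $\theta$.

The profile $(\chi_{\theta_i})_i$ attains both $V_{\rm check}=1$ and $V_{\rm data}=\epsilon$, which are the largest possible values. Let $P_0$ denote the environment with $h=0$.

*The protocol.* Before round $t$, a prediction $\hat\pi_t$ is computed from the board. A data round is drawn from the source for $\hat\pi_t$, giving $y=(\hat a,\hat r)$. In a check round the common context is put on the board.

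Each player then writes one bit, saying whether its true action differs from $\hat\pi_{t,i}(x_{t,i})$. Call the round a *surprise* if some action differs. In a data round, set $r=\hat r\prod_ia_i\hat a_i$. These rewards have the correct law, because $h(x,a)=h(x,\hat a)\prod_ia_i\hat a_i$. The protocol therefore simulates the strategy exactly.

Under $P_0$ the protocol coincides with its decoupled version, so the policies $\pi_{t,i}$ are independent given the board. Let $\bar\pi_i(x)$ be the conditional mean of $\pi_{t,i}(x)$ under $P_0$, and let $\hat\pi_{t,i}(x)$ be its sign, with ties broken arbitrarily. Given the board, player $i$ departs from the prediction with probability
$$\tfrac12\mathbb E_x\big(1-|\bar\pi_i(x)|\big)\le\tfrac12\Big(1-\mathbb E_x\prod_j\bar\pi_j(x)\Big).$$
The right side is the conditional expected gap under $P_0$. So the expected number of surprises under $P_0$ is at most $M\epsilon T/100$.

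Let $B=\lceil M\epsilon T\rceil$. Stop at the round $\tau$ of the $B$th surprise, or at $\tau=T$ if there is no such round. Then $P_0(\tau<T)\le0.01$.

*The stopped boards are close.* Lemma 5 applies with $\Gamma=CBM\log T$ and gives
$$\mathrm{KL}(P_\theta\|P_\theta^\otimes)\le CM^5\epsilon^2B\log T.$$
For any predicted profile,
$$\mathbb E\,h_j^2=\epsilon^2\prod_{i\ne j}\big\|\mathbb E[\chi_{\theta_i}\mid\hat a_i]\big\|_2^2.$$
Conditioning on $\hat a_i$ is an orthogonal projection of rank at most two, and the characters form an orthonormal basis. Hence each factor averages to at most $2/n$ over $\theta_i$. Lemma 6 and the chain rule give
$$\operatorname{avg}\mathrm{KL}(P_0\|P^\otimes_\theta)\le CT\big(M^3\epsilon^2(2/n)^{M-1}+M^8\epsilon^4\big).$$
For small $c$, Pinsker's inequality and the triangle inequality yield $\operatorname{avg}\mathrm{TV}(P_0,P_\theta)\le1/16$.

*The regret.* Let $W_\theta$ denote $V_{\rm data}$ in environment $\theta$. The quantity
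$$\Phi_\theta=\sum_{t\le\tau}\big(\epsilon-W_\theta(\hat\pi_t)\big)\in[0,2\epsilon T]$$
is a function of the stopped board. By Parseval's identity, every profile satisfies
$$\operatorname{avg}|W_\theta(\pi)|\le\epsilon\operatorname{avg}|\mathbb E\,\pi_1\chi_{\theta_1}|\le\epsilon/\sqrt n.$$
So $\operatorname{avg}\mathbb E_0\Phi_\theta\ge0.99(1-2^{-1/2})\epsilon T\ge\epsilon T/4$. The total variation bound then gives $\operatorname{avg}\mathbb E_\theta\Phi_\theta\ge\epsilon T/8$.

Finally, $|W_\theta(\pi_t)-W_\theta(\hat\pi_t)|$ is at most $4\epsilon$ times the probability of a surprise in round $t$ given the full past. There are at most $B$ surprises up to $\tau$. By (1), the average regret is at least
$$\tfrac12\operatorname{avg}\mathbb E_\theta\Phi_\theta-2\epsilon B\ge\epsilon T\Big(\frac1{16}-2M\epsilon-\frac2T\Big)>\frac{\epsilon T}{100}.$$
This is a contradiction. $\square$

## 5 Conclusions and Future work

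When players act on private contexts, the lack of communication has a price that signaling through actions cannot remove. At long horizons the minimax regret is $\tilde\Theta(\sqrt{(SK)^MT})$, whether or not actions and rewards are shared. For rich policy classes with observed actions, a $T^{2/3}$ regime comes first and can last exponentially long in the context length.

Several questions remain. We have not determined the tabular rate for $T<(SK)^{CM}$. For binary actions the bound of Theorem 3(b) applies there, since the tabular class contains the parity class, but it does not match our upper bounds in $S$. Theorems 1 and 2 also differ by a factor $C^M$. Our algorithm enumerates $\Pi$ and is not computationally efficient. Finally, our lower bounds hold for decentralized partially observable MDPs as the case of horizon one, while the sharp dependence on longer horizons is open.
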